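# A SHORT PROOF OF THE CONJUGATE CONE CHARACTERIZATION OF POSITIVE DEFINITE AND SEMIDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Mangasarian proved that, for any closed convex cone $K$ in $R^n$, a real matrix $A$ is positive definite exactly when it is positive definite on $K$ and $A+A^T$ has an inverse that is positive semidefinite on the polar cone. They also characterized positive semidefinite matrices under the assumption that $(A+A^T)K$ is closed. We obtain both results, with their original hypotheses, from one application of the parallelogram law. The quadratic form is diagonalized, and a single negative coordinate vector is projected orthogonally on the cone $(A+A^T)K$. No conjugate decomposition or nonconvex program is used, and singular matrices need no separate treatment.

AMS Subject Classifications: 15A63, 15B48, 52A20

Key Words: Positive definite matrices, conjugate cones, polar decomposition, parallelogram law

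## 1. INTRODUCTION

Fujiwara, Han and Mangasarian [2] showed that positive definiteness of a nonsingular symmetric matrix can be decided by testing the matrix on a subspace and its inverse on the orthogonal complement. Han and Mangasarian extended this test to closed convex cones [4, Theorem 3.6] and found two semidefinite versions of it under a closedness assumption [4, Theorems 3.1 and 3.5]. Our aim is a simpler proof of these three theorems. We use the following terms from [4].

**1.1 Definition** Let $A$ be a real $n\times n$ matrix, and put

$$B:=A+A^T,\qquad q(x):=x^TBx=2x^TAx .$$

We call $A$ *positive semidefinite on* a set $S\subset R^n$ if $q\ge 0$ on $S$, and *positive definite on* $S$ if $q>0$ on $S\setminus\{0\}$. We call $A$ *positive semidefinite plus on* $S$ if $q\ge0$ on $S$ and $Bx=0$ at every zero $x$ of $q$ in $S$.

**1.2 Definition** The *polar cone* and the *conjugate cone* of a convex cone $K\subset R^n$ are

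$$K^\circ:=\{s\mid s^Tx\le0,\ \forall x\in K\},\qquad K^A:=\{s\mid s^TBx\le0,\ \forall x\in K\}=(BK)^\circ .$$

The proof in [4] rests on a generalization of Moreau's polar decomposition [7]: under suitable hypotheses, every vector $a$ is a sum $x+y$ with $x\in K$, $y\in K^A$ and $x^TBy=0$. It has four stages.

1. Such conjugate decompositions are identified with stationary points on $K$ of the possibly nonconvex function $z\mapsto q(z-a)$ [4, Theorem 1.2].
2. A coercivity estimate gives a minimizer when $A$ is positive definite on $K$ [4, Lemma 2.1].
3. The semidefinite plus case is reduced to the definite case by projecting out $\ker B$ [4, Theorem 2.3].
4. To move the "plus" hypothesis from $K$ to $K^A$, the cone $K^{AA}$ is computed by convex duality and a second decomposition theorem is proved [4, Lemma 2.5 and Theorem 2.6].

Our proof needs none of these stages. Since $K^A$ is the ordinary polar of $BK$, Moreau's original decomposition applies to this pair of cones whenever $BK$ is closed, with no positivity assumption. Its two summands need not be conjugate. However, if $q$ is in diagonal normal form and we decompose a negative coordinate vector, then the values of $q$ on the two summands add up to at most zero. This one inequality, together with its equality case, gives all three theorems. We do not reprove the decomposition theorems of [4], which have an interest of their own.

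The ingredients are classical. Lemma 2.1 is Moreau's, and comparing an indefinite form with the Euclidean norm of diagonalizing coordinates is a standard device in indefinite inner product spaces [1]. What we believe to be new is their combination in Lemma 2.2. Related work includes the characterizations by quadratic programming duality in [5], Gowda's extension of [4] to Hilbert space operators under suitable conditions [3], and the survey of copositivity [6]. We did not have the full texts of these three papers, so our detailed comparison is with [4], the simplest earlier proof known to us.

Section 2 proves the inequality, and Section 3 deduces the characterizations. The Appendix checks that our assumption, that $BK$ is closed, covers every form of the closedness hypothesis in [4]. Throughout, $B$ and $q$ are as in Definition 1.1, cones contain the origin, $BK:=\{Bx\mid x\in K\}$, and $\|\cdot\|$ is the Euclidean norm.

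## 2. POLAR DECOMPOSITION OF A NEGATIVE VECTOR

We first recall Moreau's decomposition, with its usual proof.

**2.1 Lemma** [7] Let $C$ be a closed convex cone in $R^n$. Every $e\in R^n$ can be written as $e=u+y$ with $u\in C$, $y\in C^\circ$ and $u^Ty=0$.

**Proof** Let $u$ be a point of $C$ nearest to $e$, and let $y:=e-u$. If $c\in C$ or $c=-u$, then $u+tc\in C$ for $0<t\le1$, so $\|y-tc\|^2\ge\|y\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $c^Ty\le0$. Thus $y\in C^\circ$, and the choices $c=\pm u$ give $u^Ty=0$. $\square$

The next lemma is the main step.

**2.2 Lemma** Let $A$ be a real $n\times n$ matrix that is not positive semidefinite, and let $K\subset R^n$ be a convex cone with $BK$ closed. Then there are $x\in K$ and $y\in K^A$ such that

$$q(x)+q(y)\le0,\tag{2.1}$$

with strict inequality if $Bx=0$ or $By=0$.

**Proof** The statement does not depend on the choice of linear coordinates. Indeed, an invertible substitution $x=Tx'$ replaces $B$ by $T^TBT$ and preserves the values of $q$. It replaces $K$, $K^A$ and $\ker B$ by their images under $T^{-1}$, and $BK$ by the closed cone $T^T(BK)$.

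We may therefore assume that $B$ is diagonal with entries in $\{-1,0,1\}$. Then

$$q(Bz)=q(z)\quad\text{and}\quad q(z)\le\|z\|^2\qquad\forall z\in R^n,$$

and, since $A$ is not positive semidefinite, $q(e)=-1$ for some unit coordinate vector $e$. Lemma 2.1 with $C=BK$ gives

$$e=Bx+y,\qquad x\in K,\qquad y\in K^A,\qquad (Bx)^Ty=0 .$$

By orthogonality, $\|Bx-y\|=\|Bx+y\|=1$. The parallelogram law for $q$ now yields

$$2q(x)+2q(y)=2q(Bx)+2q(y)=q(Bx+y)+q(Bx-y)\le-1+1=0 .$$

If $Bx=0$ or $By=0$, then the cross term $2(Bx)^TBy$ of $q(Bx+y)$ vanishes, and so $q(x)+q(y)=q(Bx+y)=-1$. $\square$

The picture behind the proof is this. When $e$ is split into two orthogonal summands, one of them lies within $45^\circ$ of $e$, and in these coordinates $q\le0$ on every vector within $45^\circ$ of $e$. The borderline case does occur, as we see by writing [4, Example 3.2] in diagonal coordinates.

**2.3 Example** Let $B=\operatorname{diag}(1,-1)$ and $K=\{x\in R^2\mid x_1\ge|x_2|\}$, so that $BK=K$ and $K^A=-K$. The vector $e=(0,1)$ splits as $(\frac12,\frac12)+(-\frac12,\frac12)$, and $q$ vanishes on both summands. Here $q\ge0$ on $K$ and on $K^A$, so no choice of $x$ and $y$ makes (2.1) strict. The "plus" hypothesis below excludes this situation.

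## 3. CHARACTERIZATION OF SEMIDEFINITE AND DEFINITE MATRICES

We treat the semidefinite case first. By Lemma A.1, the following statement contains Theorems 3.1 and 3.5 of [4].

**3.1 Theorem** (Han and Mangasarian) Let $A$ be a real $n\times n$ matrix, and let $K\subset R^n$ be a convex cone with $(A+A^T)K$ closed, for instance a polyhedral cone. These conditions are equivalent:

(a) $A$ is positive semidefinite.

(b) $A$ is positive semidefinite plus on $K$ and positive semidefinite on $K^A$.

(c) $A$ is positive semidefinite on $K$ and positive semidefinite plus on $K^A$.

**Proof** (Necessity) Under (a), every zero $x$ of $q$ minimizes $q$ on $R^n$, so the gradient $2Bx$ vanishes. Hence (b) and (c) hold.

(Sufficiency) Suppose that (b) or (c) holds and (a) fails. Take $x$ and $y$ from Lemma 2.2. The numbers $q(x)$ and $q(y)$ are nonnegative, so by (2.1) both are zero. The "plus" hypothesis gives $Bx=0$ or $By=0$. Then (2.1) is strict, which is a contradiction. $\square$

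The definite case, Theorem 3.6 of [4], holds for every closed convex cone.

**3.2 Theorem** (Han and Mangasarian) Let $A$ be a real $n\times n$ matrix, and let $K\subset R^n$ be a closed convex cone. These conditions are equivalent:

(a) $A$ is positive definite.

(b) $A$ is positive definite on $K$ and on $K^A$.

(c) $A$ is positive definite on $K$, and $A+A^T$ has an inverse that is positive semidefinite on $K^\circ$.

**Proof** As in [4], we use the fact that for invertible $B$ the definitions give

$$K^A=B^{-1}K^\circ,\qquad q(B^{-1}s)=s^TB^{-1}s.\tag{3.1}$$

(a) $\Rightarrow$ (b): This is immediate.

(b) $\Rightarrow$ (c): The subspace $\ker B$ lies in $K^A$, and $q$ vanishes on it. Hence $\ker B=\{0\}$, and (c) follows from (3.1).

(c) $\Rightarrow$ (a): The cone $BK$ is closed because $K$ is closed and $B$ is invertible. The matrix $A$ is positive definite, hence positive semidefinite plus, on $K$. By (3.1) it is positive semidefinite on $K^A$. Theorem 3.1 shows that $B$ is positive semidefinite. Being symmetric and invertible, $B$ is positive definite, and therefore so is $A$. $\square$

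Taking for $K$ a subspace recovers the theorem of [2]. Taking the nonnegative orthant recovers the copositivity criteria of [4].

We close by showing that the decomposition theorem of [4] is not hidden in our argument. For a diagonal $B$ with entries in $\{-1,0,1\}$, the proofs of Lemma 2.2 and Theorem 3.1 work unchanged in a real Hilbert space, where nearest points in closed convex cones still exist. The decomposition theorem is false in that setting. The next example, of a type familiar in indefinite inner product spaces [1], shows this. It is not needed for the proofs above.

**3.3 Example** On $\ell^2\times\ell^2$ let $B(s,t):=(s,-t)$ and $A:=B/2$. Let $D:=\operatorname{diag}(1-1/k)_{k\ge1}$ and $K:=\{(s,Ds)\mid s\in\ell^2\}$. Then $K$ and $BK$ are closed, $A$ is positive definite on $K$, and $K^A=\{(Dt,t)\mid t\in\ell^2\}$. For $a:=(1/k)_{k\ge1}$, a decomposition

$$(a,-a)=(s,Ds)+(Dt,t)$$

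would give $(I-D)(s-t)=2a$, that is, $s_k-t_k=2$ for all $k$. This is impossible in $\ell^2$.

## Appendix

The semidefinite theorems of [4] assume that $K$ is polyhedral or satisfies one of the three conditions below. Their equivalence is a case of [4, Lemma A.1]. We include a brief proof, which serves only to match our hypothesis with theirs.

**A.1 Lemma** Let $B$ be a real symmetric $n\times n$ matrix, let $L:=\ker B$, and let $P$ be the orthogonal projection on $L^\perp$. For a convex cone $K\subset R^n$ the following conditions are equivalent, and they hold when $K$ is polyhedral:

(a) $BK$ is closed.

(b) $K+L$ is closed.

(c) $PK$ is closed.

**Proof** The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (a) follow in turn from the identities

$$K+L=\{z\mid Bz\in BK\},\qquad PK=(K+L)\cap L^\perp,\qquad BK=B(PK).$$

For the last implication, note that $B$ restricts to a linear homeomorphism of $L^\perp$ onto itself. Finally, a linear image of a polyhedral convex set is polyhedral [8, Theorem 19.3], and hence closed. $\square$
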